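\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}\ }

\begin{document}

\title{Ridge interpolators in \emph{rounded} factor regression models\\ -- exact risk and the precision threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\textbf{Abstract}}\vspace*{0.1in}

We study factor regression models (FRM) in which an $m\times n$ feature matrix of exact rank $k$ is rounded to the nearest multiples of a step $\Delta$. The features contain no independent noise: all $mn$ rounding errors are deterministic functions of the Gaussian factors and loadings. In the proportional regime we obtain the \emph{exact} limiting excess risks of the minimum norm interpolator, least squares, and ridge regression, for any number of factors from one to a fraction of $m$. Rounding alone produces a full \emph{double-descent} peak. For response noise of variance $\sigma^2$, it raises the interpolator's risk by $\sigma^2m/(n-m)$, however small $\Delta$ is. We also find how much precision this law requires. For fixed $k\geq 7$ it holds as soon as $m\Delta^k\to0$, and this condition cannot be relaxed to $m\Delta^k=O(1)$. For every fixed $k$, the same condition is necessary and sufficient for the Marchenko--Pastur law. The risk formula continues to hold in a range where the smallest singular value is of smaller order than it would be under independent noise.

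\vspace*{0.2in}\noindent\textbf{Index Terms: Factor regression model; Interpolators; Deterministic rounding; Small singular values.}

\section{Introduction}

Factor models give one of the simplest explanations of how a predictor can fit noisy data exactly and still generalize. The feature matrix is a low rank matrix plus noise. The low rank part carries the signal, and the noise supplies many weak directions that absorb the errors in the responses. Risk bounds based on this picture are given in \cite{BSMW22}, and exact asymptotics for a latent space model in \cite{HMRT22}. Stojnic \cite{Sto24} found the exact risks of the interpolator, least squares, and ridge regression in correlated factor regression models (FRM) whose number of factors is proportional to the sample size.

The noisy model is compared in \cite{Sto24} with an \emph{idealized} one, whose features lie exactly in the factor space. Their risks agree when first the over-parametrization and then the factor signal-to-noise ratio tend to infinity. The same paper reports that its simulations are unchanged when the Gaussian entries are replaced by uniform ones. Together these remarks raise a question. An idealized feature matrix has to be rounded before it can be stored, and each rounding error is nearly uniform. \emph{Does an interpolator trained on the stored matrix behave as in the idealized model or as in the noisy one, and how many digits does it take to decide?}

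The theory for independent noise does not answer this. With $k$ factors, the $mn$ rounding errors are functions of only $k(m+n)$ random numbers. Samples with close factors have close errors, and there are further resonances whenever two factor vectors are nearly rational multiples of each other. Interpolation is sensitive to such relations because it inverts every singular value.

We show that the stored model behaves as the noisy one. For a fixed number $k\geq7$ of factors and $b$ binary digits after the point, this happens once $kb-\log_2m\to\infty$, and it can fail when $kb-\log_2 m$ stays bounded. Further digits do not bring the risk back to its idealized value.

\section{Rounded factor regression models --- mathematical setup}

For $0<\Delta\leq1$, let $Q(t)=\Delta\lfloor t/\Delta+1/2\rfloor$ be rounding to the nearest multiple of $\Delta$, applied entrywise to vectors and matrices. The model is
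\begin{equation}\label{eq:model}
\y=Z\bar\beta+\sigma\bv,\qquad X=Q(ZL).
\end{equation}
The hidden factors $Z\in\mR^{m\times k}$ have rows $z_i^T$, and the loadings $L\in\mR^{k\times n}$ have columns $l_j$. Only $X$ and $\y$ are observed. A test sample has a fresh factor vector $z$ and is rounded in the same way. The excess prediction risk of $\hat\beta\in\mR^n$ is the random variable
\begin{equation}
R(\bar\beta,\hat\beta)=\mE_z\left(Q(L^Tz)^T\hat\beta-z^T\bar\beta\right)^2 .
\end{equation}

\subsection{Rounding versus independent noise}

Put $\delta=\Delta/\sqrt{12}$ and $\omega=2\pi/\Delta$. Away from its jumps, the normalized rounding error is
\begin{equation}\label{eq:saw}
\phi(t)=\frac{Q(t)-t}{\delta}=\sqrt{12}\sum_{a\geq1}\frac{(-1)^a}{\pi a}\sin(a\omega t).
\end{equation}
It satisfies $\phi^2\leq3$, and over one period it has mean zero and mean square one. We work with
\begin{equation}
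Y=X/\delta=ZL/\delta+E,\qquad E_{ij}=\phi(z_i^Tl_j).
\end{equation}
This has the form of the FRM in \cite{Sto24}, except that $E$ is determined by $ZL$. The rows of $Y$ are the vectors $x_i=x(z_i)$ and its columns are the vectors $\tilde x(l_j)$, where
\[
x(z)=e(z)+L^Tz/\delta,\quad e(z)=\phi(L^Tz),\qquad\quad
\tilde x(l)=\tilde e(l)+Zl/\delta,\quad \tilde e(l)=\phi(Zl).
\]
The rows are iid given $L$, and the columns are iid given $Z$. We write $\Sigma=\mE_z xx^T$, $\Sigma_E=\mE_z ee^T$, and $\tilde\Sigma_E=\mE_l\tilde e\tilde e^T$.

\subsection{Main ingredients of the problem}

\subsubsection{Dimensions and precision}

Both $k\geq1$ and $\Delta$ may depend on $n$. Throughout,
\[
\frac mn\to\alpha\in(0,\infty),\qquad \frac km\to\kappa,\qquad 0\leq\kappa<\min(1,1/\alpha).
\]
A fixed number of factors corresponds to $\kappa=0$. The precision enters through
\begin{equation}
N=\left(1+\frac{4\pi^2}{k\Delta^2}\right)^{k/2}
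\end{equation}
and the two conditions
\[
\text{(C1)}\quad \frac mN\to0,\qquad\qquad \text{(C2)}\quad \frac{m^{1+\max(7-k,0)/4}}{N}\to0 .
\]
Condition (C2) implies (C1), and the two coincide for $k\geq7$. For fixed $k$, (C1) says that $m\Delta^k\to0$. For $\kappa>0$, both hold whenever $\Delta^2\log m\leq19$. Since $N\leq e^{\omega^2/2}$, (C1) forces $\Delta\to0$. Neither condition limits how small $\Delta$ can be.

\subsubsection{Statistical assumptions}

The vectors $z_i\sim\mathcal N(0,I_k)$, $l_j\sim\mathcal N(0,I_k/k)$, and $\bv\sim\mathcal N(0,I_m)$ are independent, so the entries of $ZL$ have variance one. The number $\sigma>0$ is fixed and $\bar\beta$ is a unit vector. Note that $Y^T$ follows the same model as $Y$ with $m$ and $n$ interchanged. Every statement about rows therefore has a counterpart for columns.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_r$ for the operator, Frobenius, and Schatten norms. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Limits of random variables are in probability.

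An $a\times b$ standard Gaussian matrix with $a\geq b$ has smallest singular value at least $\sqrt a-\sqrt b-t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. Let the subscript $-i$ denote deletion of row $i$. With probability tending to one, we then have
\begin{equation}\label{eq:gauss}
Z_{-i}^TZ_{-i}\succeq cmI\ \ \text{for all } i,\qquad kLL^T\succeq cmI .
\end{equation}

\subsubsection{The three estimators}

As in \cite{Sto24}, we consider the ridge estimator $\beta_{rr}(\lambda)=(X^TX+\lambda mI)^{-1}X^T\y$ and the estimator $X^+\y$, where $X^+$ is the pseudo-inverse. The latter is called $\beta_{gls}$ (the minimum norm interpolator, or GLS) when $\alpha<1$, and $\beta_{ls}$ (least squares, or LS) when $\alpha>1$. The GLS objective is $\xi_{gls}=\min\{|\beta|^2:X\beta=\y\}$, with $\xi_{gls}=\infty$ if the constraint is infeasible.

Without rounding, $X=ZL$ and $LX^+\y=Z^+\y$. The idealized excess risk is thus
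\begin{equation}\label{eq:ideal}
\sigma^2|Z^+\bv|^2\longrightarrow\frac{\sigma^2\kappa}{1-\kappa}
\end{equation}
for every $\alpha$. In particular, it has no peak at $\alpha=1$.

\subsection{Related literature and our contributions}

The modeling of rounding errors as white noise goes back to Bennett \cite{Ben48}. Its Fourier analytic justification \cite{SS77} concerns the joint law of a fixed number of errors, which says little about the inverse of a large matrix. Lower bounds on the small singular values of rounded matrices are known for \emph{stochastic} rounding \cite{DBMID25,MYD26}, where the errors are independent by construction. The analyses of interpolation in factor models \cite{BSMW22,HMRT22,Sto24,CHP26} likewise treat the feature noise as a separate source of randomness.

The matrix $Q(ZL)$ is also a random features matrix with a staircase activation. For a fixed activation, spectra and ridge risks of such matrices are known when $k$ is proportional to $m$ \cite{PW17,BP21,MM22}, and risks are known when $k$ is a power of $m$ \cite{HLM24}. The dimension-free formulas of \cite{DLM24} assume a concentration property of the eigenfunctions of the feature map. In our setting the activation is discontinuous and oscillates faster as $n$ grows, $k$ may be bounded, and the ridge may be exactly zero. The closest idea we know is that of \cite{HHLS23}, where a small, rapidly oscillating term is added to the activation so that infinitely wide networks overfit benignly in fixed dimension. Rounding adds such a term automatically, and we determine its effect at proportional width. Marchenko--Pastur laws for other oscillatory matrices with few random inputs appear in \cite{ALY21}.

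Our main result, Theorem \ref{thm:gls}, states that under (C2) and for $\alpha<1$,
\begin{equation}\label{eq:main}
R(\bar\beta,\beta_{gls})\longrightarrow\sigma^2\left(\frac{\kappa}{1-\kappa}+\frac{\alpha}{1-\alpha}\right).
\end{equation}
Theorem \ref{thm:ridge} gives the spectrum and the ridge risk under (C1), and Corollary \ref{cor:ls} gives the LS risk. The limiting values agree with those of \cite[Section 5.2]{Sto24} for independent Gaussian noise, when the factor strength there is sent to infinity at fixed $\alpha$. The contribution is to prove them for deterministic rounding and to locate the required precision. Theorem \ref{thm:sharp} shows that $m\Delta^k\to0$ is the right condition for fixed $k\geq7$. It also shows that the usual way of removing the ridge, through a lower bound of Bai--Yin type \cite{BY93} on the smallest singular value, is unavailable near this threshold.

Several ideas in the proofs are borrowed. Reducing the Marchenko--Pastur law to concentration of quadratic forms follows \cite{BZ08}. We verify that concentration by counting four-cycles, as for quasi-random graphs \cite{CGW89}. The small singular values are controlled by a resolvent potential in the manner of \cite{BSS12,SV13}. The uniform moment assumptions of \cite{SV13} are not available here. We replace them by testing against a high harmonic of \eqref{eq:saw}, truncated by a $TT^*$ argument modeled on that of Tomas \cite{Tom75}. The risk lower bound uses test points near training points, as in \cite{RZ19}.

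\section{Precise excess risk analysis}

Condition (C1) is assumed throughout this section. We first collect three properties of the rounding error and then treat the estimators one at a time.

\subsection{Structure of the rounding error}

\step{1}{Bounding the harmonics}
For a bounded function $f$, define $(T_fu)(z)=\mE_l f(z^Tl)u(l)$, an operator between the $L^2$ spaces of $l$ and $z$. If $f(t)=e^{ia\omega t}$, then $T_fT_f^*$ has the kernel $\exp(-a^2\omega^2|z-z'|^2/2k)$. Its expectation over $z'$ is at most $1/N_a$, where $N_a=(1+a^2\omega^2/k)^{k/2}$. Schur's test gives
\begin{equation}\label{eq:harm}
\|T_f\|^2\leq 1/N_a\qquad\text{for } f(t)=e^{\pm ia\omega t},\text{ and hence for } f(t)=\sin(a\omega t).
\end{equation}
Let $k'=\min(k,7)$. We have $\omega^2/(k+\omega^2)\geq1/(2k)$, and $(1+u/k)^k$ increases with $k$ for $u\geq0$. So for $a\geq1$,
\begin{equation}\label{eq:Na}
\frac{N_a}{N}\geq\left(1+\frac{a^2-1}{2k}\right)^{k/2}\geq\left(1+\frac{a^2-1}{2k'}\right)^{k'/2}\geq c\,a^{k'} .
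\end{equation}
The functions $\phi$ and $\phi^2-1$ have mean zero and Fourier coefficients $O(1/|a|)$, and their Fourier series converge boundedly almost everywhere. Summing over the harmonics gives
\begin{equation}\label{eq:T}
\|T_\phi\|+\|T_{\phi^2-1}\|\leq C\sum_{a\geq1}a^{-1}N_a^{-1/2}\leq CN^{-1/2}.
\end{equation}

We also need the correlation of $\phi$ with a single harmonic. For even $H\geq2$, the function $\phi(t)\sin(H\omega t)$ has mean $\sqrt3/(\pi H)$. By \eqref{eq:saw}, its Fourier coefficient of order $a\neq0$ has modulus at most $2|a|/H$. Put $\theta(z)=\exp(-\omega^2|z|^2/2k)$. Then
\begin{equation}\label{eq:diag}
\left|\mE_l\,\phi(z^Tl)\sin(H\omega z^Tl)-\frac{\sqrt3}{\pi H}\right|\leq\frac4H\sum_{a\geq1}a\,\theta(z)^{a^2},\qquad \mE\,\theta(z)=\frac1N .
\end{equation}
For independent $z$ and $z'$, \eqref{eq:harm} gives
\begin{equation}\label{eq:off}
\mE_{z,z'}\left(\mE_l\,\phi(z^Tl)\sin(H\omega z'^Tl)\right)^2\leq 3/N_H .
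\end{equation}
The estimates \eqref{eq:harm}--\eqref{eq:off} do not use (C1).

\step{2}{Bounding the moments}
We use Schatten norms of $E$ in place of its operator norm. The following case of the noncommutative Rosenthal inequality \cite{JX03} has a short proof. Let $v_1,\dots,v_n$ be iid vectors in a Hilbert space with $|v_j|^2\leq b$, and let $S=\sum_jv_j\otimes v_j$. For each integer $p\geq2$,
\begin{equation}\label{eq:ros}
\mE\tr S^p\leq C_p\left(\tr(\mE S)^p+nb^p\right).
\end{equation}
Indeed, write $v=v_1$ and $S'=S-v\otimes v$, and define $\mu\geq0$ by $\langle v,S'^{p-1}v\rangle=|v|^2\mu^{p-1}$. Jensen's inequality gives $\langle v,S'^av\rangle\leq|v|^2\mu^a$ for $0\leq a\leq p-1$. Expanding the power, we get
\[
\langle v,S^{p-1}v\rangle\leq|v|^2(\mu+|v|^2)^{p-1}\leq2^p\left(\langle v,S'^{p-1}v\rangle+b^p\right).
\]
Multiply by $n$, take expectations, and apply H\"older's inequality. The result is $\mE\tr S^p\leq2^p(\|\mE S\|_p(\mE\tr S^p)^{1-1/p}+nb^p)$, which implies \eqref{eq:ros}.

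Apply \eqref{eq:ros} to the functions $z\mapsto\phi(z^Tl_j)$. Their Gram matrix is $\Sigma_E$, and $\mE S=nT_\phi T_\phi^*$ has trace at most $3n$ and norm $o(1)$. Hence $\mE\tr\Sigma_E^p=O(m)$. A second application, to the rows of $E$ given $L$, yields $\mE\tr(E^TE)^p=O(m^{p+1})$. These bounds also control the signal.

\begin{lemma}[Moments and domination]\label{lem:mom}
Let $B=\Sigma_E+E^TE/m$. Then $\|B\|_r=O_P(m^{1/r})$ for every fixed $1\leq r<\infty$. With probability tending to one,
\begin{equation}\label{eq:dom}
\frac{L^TL}{\delta^2}\preceq\frac Cm\left(Y_{-i}^TY_{-i}+E^TE\right)\ \ \text{for all } i,\qquad \Sigma\preceq C\left(B+\frac{Y^TY}{m}\right).
\end{equation}
\end{lemma}
\begin{proof}
The moment bound was just shown for integers $r\geq2$, and H\"older's inequality extends it. For \eqref{eq:dom}, use \eqref{eq:gauss}, the identity $Z_{-i}L/\delta=Y_{-i}-E_{-i}$, and $\Sigma\preceq2\Sigma_E+2L^TL/\delta^2$.
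\end{proof}

\step{3}{Concentrating the quadratic forms}
Let $w(z)=(e(z),z)\in\mR^{n+k}$, and define the following function of $L$:
\[
\vartheta=m^{-1/2}\sup_{|f|\leq1}\left\|\mE_z f(z)\left(ww^T-I\right)\right\|_F .
\]
We show that $\mE\vartheta^2\to0$, treating the blocks of $ww^T-I$ separately. By Bessel's inequality, $\|\mE_zf(z)(zz^T-I)\|_F^2\leq2$. For the other blocks put
\[
\cK(z,z')=\mE_l\phi(z^Tl)\phi(z'^Tl),\qquad W(z,z')=\frac{e(z)^Te(z')-n\cK(z,z')}{\sqrt n},\qquad D(z,z')=\frac{z^Tz'}{\sqrt n}.
\]
With primes denoting evaluation at an independent copy $z'$, we have
\begin{align*}
\tfrac1n\|\mE_zf\,(ee^T-I)\|_F^2&=\mE_{z,z'}ff'\left[(W+\sqrt n\cK)^2-1-\left(\tfrac{|e|^2}n-1\right)-\left(\tfrac{|e'|^2}n-1\right)\right],\\
\tfrac1n\|\mE_zf\,ez^T\|_F^2&=\mE_{z,z'}ff'\,(W+\sqrt n\cK)D .
\end{align*}
Each fixed moment of $W$ and of $D$ is bounded. By \eqref{eq:T}, $n\mE\cK^2\leq3n\|T_\phi\|^2\to0$. Also $|e|^2/n\to1$ in $L^1$, by \eqref{eq:T} and the law of large numbers given $z$. It remains to bound $\sup_f|\mE_{z,z'}ff'U|$ for the two kernels $U=W^2-1$ and $U=WD$. The operator norm is at most the Schatten $4$-norm, so
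\begin{equation}\label{eq:cycle}
\mE_L\sup_{|f|\leq1}|\mE_{z,z'}ff'U|^4\leq\mE\,U_{12}U_{23}U_{34}U_{41},\qquad U_{ab}=U(z_a,z_b).
\end{equation}

Condition on $z_1,\dots,z_4$ and write $\phi_a=\phi(z_a^Tl)$. The vector $(W_{12},W_{23},W_{34},W_{41})$ is a normalized sum of $n$ bounded, centered, iid vectors. Its covariance matrix tends to $I_4$ in probability. To see this, note that in each of $\mE_l\phi_1\phi_2$, $\mE_l\phi_1\phi_2^2\phi_3$, and $\mE_l\phi_1\phi_2\phi_3\phi_4$, the factor $\phi_1$ multiplies a bounded function that does not involve $z_1$. Each therefore has $L^2$ norm at most $C\|T_\phi\|$. In the same way, $\mE_l\phi_1^2\phi_2^2-1$ has $L^2$ norm at most $C\|T_{\phi^2-1}\|$.

The conditional mixed moments of this vector are bounded, and they differ by $O(n^{-1/2})$ from those of a Gaussian vector with the same covariance. Thus the conditional expectations of $\prod(W_{ab}^2-1)$ and of $\prod W_{ab}$, with products taken around the cycle, tend to zero in $L^2$. Since $\prod D_{ab}$ is bounded in $L^2$, the right side of \eqref{eq:cycle} tends to zero for both kernels.

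\begin{lemma}[Quadratic forms]\label{lem:quad}
We have $\mE\vartheta^2\to0$. Every matrix $A$ that does not depend on $z$, but may depend on $L$, satisfies
\[
\mE_z|w^TAw-\tr A|\leq\vartheta\sqrt m\,\|A\|_F .
\]
\end{lemma}
\begin{proof}
The first claim was shown above. For the second, take $f=\operatorname{sign}(w^TAw-\tr A)$ in the definition of $\vartheta$.
\end{proof}

\subsection{Excess risk of the ridge estimator}

Rounding is visible at the scale $\lambda=\eta\delta^2$, with $\eta$ fixed. For $\eta>0$ put $G=(Y^TY+\eta mI)^{-1}$ and $\Psi_\eta=GY^T$, and put $\Psi_0=Y^+$. The three estimators are all of the form $\hat\beta_\eta=\Psi_\eta\y/\delta$.

\step{1}{Reducing the risk to a trace}
Fix $\eta\geq0$, write $\Psi=\Psi_\eta$, and suppose that for some $r_0\in(1,2]$,
\begin{equation}\label{eq:hyp}
\|\Psi^T\Psi\|_{r_0}=O_P(m^{1/r_0-1}).
\end{equation}
This is automatic for $\eta>0$, since then $\|\Psi\|^2\leq1/(\eta m)$. Let $\Xi=\Psi^T\Sigma\Psi$. By \eqref{eq:dom} and $\|Y\Psi\|\leq1$, we have $\Xi\preceq C(\Psi^TB\Psi+I/m)$. Lemma \ref{lem:mom} and H\"older's inequality give
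\begin{equation}\label{eq:Xi}
\|\Xi\|_r=O_P(m^{1/r-1}),\qquad 1\leq r<r_0 .
\end{equation}
In particular $\tr\Xi=O_P(1)$ and $\|\Xi\|_F\to0$, so $\bv^T\Xi\bv=\tr\Xi+o_P(1)$.

Let $b=\delta L^+\bar\beta$. Then $Z\bar\beta=(Y-E)b$ and $z^T\bar\beta=(x-e)^Tb$. The prediction error at $z$ is therefore
\begin{equation}\label{eq:err}
x^T\Psi\y-z^T\bar\beta=\sigma x^T\Psi\bv-x^T(I-\Psi Y)b-x^T\Psi Eb+e^Tb .
\end{equation}
By rotational invariance in $\mR^k$, the laws of the risk and of $|\hat\beta_\eta|$ do not change if $\bar\beta$ is drawn uniformly from the unit sphere, independently of everything else. Then $\mE_{\bar\beta}bb^T\preceq C\delta^2I/m$ by \eqref{eq:gauss}. Averaged over $z$ and $\bar\beta$, the squares of the last three terms of \eqref{eq:err} are at most
\[
\frac{C\delta^2}{m}(\tr B+\eta n),\qquad \frac{C\delta^2}m\tr(\Xi EE^T),\qquad \frac{C\delta^2}m\tr\Sigma_E .
\]
The first bound uses \eqref{eq:dom} and $\|Y(I-\Psi Y)\|^2\leq\eta m$. All three are $O_P(\delta^2)$, by Lemma \ref{lem:mom}, \eqref{eq:Xi}, and H\"older's inequality.

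\begin{lemma}[Trace representation]\label{lem:trace}
Let $V_\eta=\tr(\Psi_\eta^T\Sigma\Psi_\eta)$. If \eqref{eq:hyp} holds, then
\[
R(\bar\beta,\hat\beta_\eta)=\sigma^2V_\eta+o_P(1),\qquad \delta^2|\hat\beta_\eta|^2=\sigma^2\tr(\Psi_\eta^T\Psi_\eta)+o_P(1).
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:err} and $\delta\to0$. For the second, write $\Psi\y=\sigma\Psi\bv+\Psi Yb-\Psi Eb$ and repeat the estimates with $\Psi^T\Psi$ in place of $\Xi$.
\end{proof}

\step{2}{Evaluating the trace}
Fix $\eta>0$. Let $F=[\,I\ \ L^T/\delta\,]$, so that $x=Fw$, and let $G_i=(Y_{-i}^TY_{-i}+\eta mI)^{-1}$. By Lemma \ref{lem:mom},
\begin{equation}\label{eq:frob}
\max_i\|F^TG_iF\|_F=\max_i\|G_i^{1/2}FF^TG_i^{1/2}\|_F\leq\frac{C\sqrt n}{m}+\frac{C}{m^2}\|E^TE\|_F=O_P(m^{-1/2}).
\end{equation}
The same bound holds for $F^TGF$, because $G\preceq G_i$. Put
\[
t_1=\tr G,\qquad t_2=\tr(LGL^T)/\delta^2,\qquad t=t_1+t_2=\tr(F^TGF)=O_P(1).
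\]
Let $P=L^+L$ be the projection onto the row space of $L$. Then $PF=F\operatorname{diag}(P,I_k)$, and $\tr(PG)\leq C\delta^2t_2\to0$ by \eqref{eq:gauss}. The matrix $F^T(G_i-G)F$ has rank at most one and lies between $0$ and $F^TG_iF$. Its trace is therefore $O_P(m^{-1/2})$, uniformly in $i$.

Apply Lemma \ref{lem:quad} to $z_i$ on the event $\sqrt m\|F^TG_iF\|_F\leq M$, which does not involve $z_i$. By \eqref{eq:frob}, these events hold simultaneously with probability close to one when $M$ is large. Hence
\begin{equation}\label{eq:loo}
\frac1m\sum_i\left(|x_i^TG_ix_i-t|+|x_i^TPG_ix_i-t_2|\right)\longrightarrow0 .
\end{equation}
Applied to a fresh $z$, the same lemma gives $\tr(\Sigma G)=t+o_P(1)$. Next, evaluate $\tr(GY^TY)$ and $\tr(PGY^TY)$ by the Sherman--Morrison formula:
\[
\sum_i\frac{x_i^TG_ix_i}{1+x_i^TG_ix_i}=n-\eta mt_1,\qquad
\sum_i\frac{x_i^TPG_ix_i}{1+x_i^TG_ix_i}=k-\eta m\tr(PG).
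\]
Let $u=1+t$. By \eqref{eq:loo}, the second identity gives $t_2=\kappa u+o_P(1)$. The first then becomes
\[
1-\frac1u+\eta\left((1-\kappa)u-1\right)=\frac1\alpha+o_P(1).
\]
The left side increases in $u>0$ with slope at least $\eta(1-\kappa)$. Thus $\eta u\to h(\eta)$, where
\begin{equation}\label{eq:h}
h(\eta)=\frac{\eta+\frac1\alpha-1+\varrho(\eta)}{2(1-\kappa)},\qquad
\varrho(\eta)=\sqrt{\left(\eta+\tfrac1\alpha-1\right)^2+4(1-\kappa)\eta},\qquad h'=\frac{1+h}{\varrho}.
\end{equation}

\begin{theorem}[Spectrum and ridge estimator]\label{thm:ridge}
Assume (C1). For every fixed $\eta>0$,
\begin{equation}\label{eq:ridge}
\tr(YY^T+\eta mI)^{-1}\longrightarrow\frac1{h(\eta)},\qquad
R\left(\bar\beta,\beta_{rr}(\eta\Delta^2/12)\right)\longrightarrow\sigma^2\left(h'(\eta)-1\right).
\end{equation}
If $\kappa=0$, the empirical spectral distribution of $YY^T/m$ converges to the Marchenko--Pastur law, as it would if $Y$ had iid standard normal entries.
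\end{theorem}
\begin{proof}
The first trace equals $\eta^{-1}(1-\tr(GY^TY)/m)=1/(\eta u)+o_P(1)$. For $\kappa=0$, the function $1/h$ is the Stieltjes transform of the Marchenko--Pastur law at $-\eta$.

The function $\eta\mapsto\eta\tr(\Sigma G)$ is concave, has derivative $V_\eta$, and converges pointwise in probability to the differentiable function $h(\eta)-\eta$. Comparing the derivative with difference quotients on both sides gives $V_\eta\to h'(\eta)-1$. Lemma \ref{lem:trace} completes the proof.
\end{proof}

\subsection{Excess risk of the GLS interpolator}

Now let $\alpha<1$ and assume (C2). Theorem \ref{thm:ridge} leaves room for $o(m)$ very small singular values, and these could dominate the risk. We show that they do not.

\subsubsection{Small singular values}

Let $K_j=\sum_{i\leq j}\tilde x(l_i)\tilde x(l_i)^T$, where the sequence $l_1,l_2,\dots$ is continued beyond $n$. Thus $K_n=YY^T$. The first $n_0=\lfloor(m+n)/2\rfloor$ columns put the bulk of the spectrum in place. We add the remaining columns one at a time and use them to clear successively smaller neighborhoods of zero. Fix $p=300$ and $\varepsilon=1/p$.

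\step{1}{Choosing the test vectors}
For $H=2,4,8,\dots$ with $H\leq m^{1/4}$, let $g_H(l)=\sin(H\omega Zl)\in\mR^m$, and let $T_H$ be the operator $T_f$ with $f(t)=\sin(H\omega t)$. By \eqref{eq:harm}, \eqref{eq:Na}, and (C2),
\begin{equation}\label{eq:seven}
m\|T_H\|^2\leq m/N_H\leq CH^{-7}.
\end{equation}
Let $O_H$ be the off-diagonal part of $\mE_l\,\tilde eg_H^T$, and let $J_H=\sqrt k\,\mE_l\,g_Hl^T$. Write
\begin{equation}\label{eq:WH}
g_H(l)^Tg_H(l')=m\cK_H(l,l')+\sqrt m\,W_H(l,l'),
\end{equation}
where $\cK_H$ is the kernel of $T_H^*T_H$. By \eqref{eq:off}, \eqref{eq:harm}, and Hoeffding's inequality, respectively,
\[
\mE\|O_H\|_F^2\leq3m^2/N_H,\qquad \mE\|J_H\|_F^2\leq mk/N_H,\qquad \mE|W_H|^p\leq C .
\]
Finally, let $E_0$ consist of the first $n_0$ columns of $E$, and put $\tilde B=\tilde\Sigma_E+E_0E_0^T/m$ and $\Gamma=ZZ^T/(k\delta^2)$.

Given $M>1$ and $\eta_0\in(0,1)$, let $\mathcal G$ be the event that, for all $H$ as above:
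\begin{enumerate}
\item[(a)] $\tr\tilde B^p\leq Mm$ and $\tilde\Sigma_E+\Gamma\preceq C(\tilde B+K_{n_0}/m)$;
\item[(b)] $\mE_{l,l'}|W_H|^p\leq MH$ and $\|O_H\|_F^2+\|J_H\|_F^2\leq MmH^{-7+\varepsilon}$;
\item[(c)] every diagonal entry of $\mE_l\,\tilde eg_H^T$ is at least $1/(2H)$;
\item[(d)] $\tr(K_{n_0}+\eta_0mI)^{-1}\leq C_0$.
\end{enumerate}
This event depends only on $Z$ and $l_1,\dots,l_{n_0}$. Part (a) is the transpose of the bounds behind Lemma \ref{lem:mom}. Part (b) follows from Markov's inequality, summed over dyadic $H$. Part (c) follows from \eqref{eq:diag}, since $\mE\sum_i\theta(z_i)=m/N\to0$ and $\sqrt3/\pi>1/2$. Part (d) follows from Theorem \ref{thm:ridge} for $n_0$ columns. Because $\lim m/n_0<1$, the corresponding function $h$ satisfies $h(\eta_0)\geq h(0)>0$, so $C_0$ can be chosen independently of $\eta_0$. Altogether $\mP(\mathcal G)\geq1-C/M-o(1)$.

\step{2}{Adding one column}
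In this step constants may depend on $M$, and $\eta_0$ is small enough in terms of $M$. Work on $\mathcal G$, and condition on $Z,l_1,\dots,l_j$ for some $j\geq n_0$. Let $1/(8m)\leq\eta\leq\eta_0$, and now write $G=(K_j+\eta mI)^{-1}$. Suppose that
\begin{equation}\label{eq:active}
\tr G\leq C_0+1,\qquad \eta m\tr G^2>\eta^{\varepsilon}.
\end{equation}
A new column $\tilde x=\tilde x(l)$ lowers $\tr G$ by $\tilde x^TG^2\tilde x/(1+q)$, where $q=\tilde x^TG\tilde x$. We claim that
\begin{equation}\label{eq:drift}
\mE_l\frac{\tilde x^TG^2\tilde x}{1+q}\geq\frac{\eta^{-1/40}}{m}.
\end{equation}

Put $A=G^2/\tr G^2$. Then $\tr A=1$, and \eqref{eq:active} gives
\begin{equation}\label{eq:A}
\|A\|_F^2\leq\|A\|\leq\eta^{-1-\varepsilon}/m .
\end{equation}
For $S\succeq0$, H\"older's inequality gives $\tr(S\tilde B)\leq(\tr S)^{1-\varepsilon}\|S\|^{\varepsilon}\|\tilde B\|_p$. Moreover $\tr(GK_j)\leq m$ and $\tr(AK_j)\leq\tr G/\tr G^2\leq Cm$. Since $\mE_l\tilde x\tilde x^T\preceq2(\tilde\Sigma_E+\Gamma)$ and $K_{n_0}\preceq K_j$, part (a) yields
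\begin{equation}\label{eq:means}
\mE_l(1+q)+\mE_l\,\tilde x^TA\tilde x+\tr(A\Gamma)\leq C\eta^{-2\varepsilon}.
\end{equation}

Choose the dyadic $H\in[\eta^{-2/9},2\eta^{-2/9})$, which is at most $m^{1/4}$ for large $m$, and put $g=g_H$. By (b), (c), \eqref{eq:A}, and \eqref{eq:means},
\begin{align}
\mE_l\,g^TA\tilde x&\geq\frac1{2H}-\|A\|_F\|O_H\|_F-\sqrt{\|A\|\tr(A\Gamma)}\,\|J_H\|_F\nonumber\\
&\geq\tfrac14\eta^{2/9}-C\eta^{5/18-2\varepsilon}.\label{eq:corr}
\end{align}
The first term dominates. We must still exclude that this correlation comes from rare values of $l$, on which $q$ could be large.

Let $\Lambda=\eta^{-1/2-5\varepsilon}$, $\Omega=\{l:g^TAg>\Lambda\}$, and $\mu=\mE_l[g^TAg\,\one_\Omega]$. Then $\mP_l(\Omega)\leq\mu/\Lambda$. Define $\mathcal S:L^2(\Omega)\to\mR^m$ by $\mathcal Su=\mE_l[gu\one_\Omega]$, so that $\mu=\tr(A\mathcal S\mathcal S^*)$. The polar decomposition of $\mathcal S$ gives $\mu=\tr(A'\mathcal S^*\mathcal S)$ for an operator $A'\succeq0$ with $\tr A'\leq1$ and $\|A'\|_F\leq\|A\|_F$. The kernel of $\mathcal S^*\mathcal S$ is \eqref{eq:WH} restricted to $\Omega\times\Omega$. We bound its first part in operator norm and its second part in Hilbert--Schmidt norm. By \eqref{eq:seven}, \eqref{eq: A}, (b), and H\"older's inequality,
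\begin{align}
\mu&\leq m\|T_H\|^2+\sqrt m\|A\|_F\left(\mE_{l,l'}|W_H|^p\right)^{\varepsilon}\mP_l(\Omega)^{1-2\varepsilon}\nonumber\\
&\leq C\eta^{14/9}+C\eta^{-1/2-3\varepsilon/4}(\mu/\Lambda)^{1-2\varepsilon}.\label{eq:tomas}
\end{align}
If $\mu>\eta$, then $\Lambda/\mu\leq\eta^{-2}$, and \eqref{eq:tomas} gives $\mu\leq C(\eta^{5/9}+\eta^{\varepsilon/4})\mu$. This is impossible for small $\eta_0$, so $\mu\leq\eta$.

By the Cauchy--Schwarz inequality and \eqref{eq:means}, the set $\Omega$ contributes at most $C\eta^{1/2-\varepsilon}$ to the expectation in \eqref{eq:corr}. A second use of Cauchy--Schwarz now gives
\[
\frac{\eta^{4/9}}{64}\leq\left(\mE_l\,g^TA\tilde x\,\one_{\Omega^c}\right)^2
\leq\mE_l\frac{\tilde x^TA\tilde x}{1+q}\cdot\mE_l\left[(1+q)\,g^TAg\,\one_{\Omega^c}\right]
\leq C\eta^{-1/2-7\varepsilon}\,\mE_l\frac{\tilde x^TA\tilde x}{1+q}.
\]
Since $\tr G^2>\eta^{\varepsilon-1}/m$, the left side of \eqref{eq:drift} is at least $c\eta^{-1/18+8\varepsilon}/m$. As $1/18-8/300>1/40$, this proves \eqref{eq:drift}.

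\step{3}{Descending through the scales}
Let $\eta_t=2^{-t}\eta_0$ for $t=0,\dots,t_*$, where $t_*$ is the first index with $\eta_{t_*}<1/(4m)$. On $\mathcal G$, start with $j=n_0$. In stage $t$, add columns until
\begin{equation}\label{eq:stop}
\eta_tm\tr(K_j+\eta_tmI)^{-2}\leq\eta_t^{\varepsilon},
\end{equation}
and then pass to stage $t+1$.

Adding columns can only lower the potential $\tr(K_j+\eta_tmI)^{-1}$. Halving $\eta_t$ raises it by at most the left side of \eqref{eq:stop}. Take $\eta_0$ so small that $\sum_t\eta_t^\varepsilon\leq1$. By (d), the potential then never exceeds $C_0+1$, so \eqref{eq:active} holds each time a column is added.

The potential is nonnegative. By \eqref{eq:drift} and optional stopping, stage $t$ therefore uses at most $(C_0+1)m\eta_t^{1/40}$ columns in expectation. By Markov's inequality, the probability that all stages together use more than $n-n_0$ columns is at most $C\eta_0^{1/40}$.

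Suppose they do not, and let $s_1,\dots,s_m$ be the eigenvalues of $K_n$. Each eigenvalue of $K_j$ that is at most $\eta_tm$ contributes at least $1/(4\eta_tm)$ to the left side of \eqref{eq:stop}. Eigenvalues increase with $j$, so
\begin{equation}\label{eq:count}
\#\{i:s_i\leq\eta_tm\}\leq4m\eta_t^{1+\varepsilon},\qquad 0\leq t\leq t_* .
\end{equation}

\begin{lemma}[Negative moment]\label{lem:neg}
Assume (C2) and $\alpha\neq1$, and let $r_0=1+1/600$. With probability tending to one, $Y$ has full rank. Its $\min(m,n)$ squared singular values satisfy
\[
\frac1m\sum_i\left(\frac m{s_i}\right)^{r_0}=O_P(1).
\]
\end{lemma}
\begin{proof}
By transposition we may assume $\alpha<1$. At $t=t_*$ the right side of \eqref{eq:count} is less than one, so all $s_i$ exceed $\eta_{t_*}m$. Summing \eqref{eq:count} over dyadic intervals bounds the stated average by $\eta_0^{-2}+C\sum_t\eta_t^{\varepsilon/2}$. The bound fails with probability at most $C/M+C\eta_0^{1/40}+o(1)$. Choose $M$ large and then $\eta_0$ small.
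\end{proof}

\subsubsection{Removing the ridge}

Lemma \ref{lem:neg} is precisely \eqref{eq:hyp} for $\eta=0$. It remains to find the limit of $V_0$. Let $r=\sqrt{r_0}$ and $D_\eta=\Psi_0\Psi_0^T-\Psi_\eta\Psi_\eta^T$. This matrix is a function of $Y^TY$, and its nonzero eigenvalues satisfy
\[
0\leq\frac1{s_i}-\frac{s_i}{(s_i+\eta m)^2}\leq\frac1{s_i}\min\left(1,\frac{2\eta m}{s_i}\right)\leq\frac{(2\eta)^{r-1}}{m}\left(\frac m{s_i}\right)^{r}.
\]
By Lemmas \ref{lem:mom} and \ref{lem:neg},
\begin{equation}\label{eq:remove}
0\leq V_0-V_\eta\leq C\|B\|_{r/(r-1)}\|D_\eta\|_r+\frac Cm\tr(Y^TYD_\eta)\leq\eta^{r-1}O_P(1),\qquad \tr D_\eta\leq\eta^{r-1}O_P(1).
\end{equation}
Here the $O_P(1)$ factors do not depend on $\eta$.

\begin{theorem}[GLS interpolator]\label{thm:gls}
Assume (C2) and $\alpha<1$. With probability tending to one, $X\beta_{gls}=\y$. Moreover,
\begin{equation}\label{eq:gls}
R(\bar\beta,\beta_{gls})\longrightarrow\sigma^2\left(\frac\kappa{1-\kappa}+\frac\alpha{1-\alpha}\right),\qquad
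\frac{\Delta^2}{12}\,\xi_{gls}\longrightarrow\frac{\sigma^2\alpha(1-\kappa)}{1-\alpha}.
\end{equation}
In particular, for fixed $k\geq7$, these limits hold whenever $m\Delta^k\to0$.
\end{theorem}
\begin{proof}
Interpolation follows from full rank. Let $n\to\infty$ and then $\eta\to0$ in \eqref{eq:remove}. This gives $V_0\to h'(0)-1$. Similarly,
\[
0\leq\tr(YY^T)^{-1}-\tr(YY^T+\eta mI)^{-1}\leq\tr D_\eta,
\]
so $\tr(YY^T)^{-1}\to1/h(0)$. By \eqref{eq:h}, $h(0)=\frac{1-\alpha}{\alpha(1-\kappa)}$ and $h'(0)=\frac1{1-\kappa}+\frac\alpha{1-\alpha}$. Now apply Lemma \ref{lem:trace}.
\end{proof}

\subsection{Excess risk of the LS estimator}

Lemma \ref{lem:neg} and the bound \eqref{eq:remove} also hold for $\alpha>1$. Only the values of $h$ and $h'$ at zero change.

\begin{corollary}[LS estimator]\label{cor:ls}
Assume (C2) and $\alpha>1$. Then $R(\bar\beta,\beta_{ls})\to\sigma^2/(\alpha-1)$.
\end{corollary}
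\begin{proof}
In this case $h(0)=0$ and $h'(0)=\alpha/(\alpha-1)$. Argue as in Theorem \ref{thm:gls}.
\end{proof}

Least squares thus pays for all $n$ coefficients, although before rounding the features span only $k$ dimensions.

\section{Sharpness of the precision threshold}

In this section $k$ is fixed and $\alpha<1$. We no longer assume (C1). All the effects below come from pairs of samples whose factors are within a fraction of $\Delta$ of each other, so we begin by comparing the rows of such a pair.

A centered Gaussian variable of any variance lies within $u$ of $\mathbb Z+1/2$ with probability at most $4u$. Indeed, its density decreases on $[0,\infty)$. For $u\leq1/4$ and an integer $j\geq0$, the mass of $[j+\frac12-u,j+\frac12+u]$ is therefore at most $4u$ times the mass of $[j,j+1]$.

Now let $u=|z-z'|/\Delta\leq1$, and consider the shell $j-1\leq|l|<j$. There $|Q(z^Tl)-Q(z'^Tl)|\leq(1+j)\Delta$, and the difference vanishes unless $z^Tl/\Delta$ is within $ju$ of $\mathbb Z+1/2$. On this shell the density of $l$ is at most $Ce^{-cj^2}$ times the density of $\sqrt2\,l$. Summing over $j\geq1$ gives
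\begin{equation}\label{eq:close}
\mE_L|x(z)-x(z')|^2\leq Cn\,|z-z'|/\Delta\qquad\text{whenever }|z-z'|\leq\Delta,
\end{equation}
with $C$ depending only on $k$.

Let $d_i$ be the distance from $x_i$ to the span of the other rows. If $d_i>0$, the $i$th column $b_i$ of $Y^+$ is the component of $x_i$ orthogonal to that span, divided by $d_i^2$. Hence
\begin{equation}\label{eq:dual}
x_i^Tb_i=1,\qquad |b_i|=1/d_i .
\end{equation}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $k$ be fixed and $\alpha<1$.
\begin{enumerate}
\item[(i)] The empirical spectral distribution of $YY^T/m$ converges to the Marchenko--Pastur law if and only if $m\Delta^k\to0$.
\item[(ii)] Let $k\geq3$ and $m\Delta^k\to\tau\in(0,\infty)$. There is $c=c(k,\tau)>0$ such that for every $\alpha\leq1/2$,
\[
\liminf_{n\to\infty}\mP\left(R(\bar\beta,\beta_{gls})\geq c\sigma^2\right)\geq c .
\]
Thus the risk formula in \eqref{eq:gls} fails for all small $\alpha$, and the excess risk does not vanish as $\alpha\to0$.
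\item[(iii)] If $m^2\Delta^k\to\infty$, the smallest singular value of $X$ is $o_P(\Delta\sqrt m)$.
\item[(iv)] If $k=1$, $m\Delta\to0$, and $m\Delta\log m\to\infty$, then $\Delta^2\xi_{gls}\to\infty$. Thus (C1) does not suffice for Theorem \ref{thm:gls} when $k=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sufficiency is Theorem \ref{thm:ridge}. For necessity, pass to a subsequence with $m\Delta^k\geq\tau>0$. Fix a small $\epsilon>0$ and cut $[0,1]^k$ into equal cubes of side asymptotic to $\epsilon m^{-1/k}$. The expected number of cubes containing at least two of the $z_i$ is at least $2c_\epsilon m$, for some $c_\epsilon>0$. By the bounded differences inequality, there are at least $c_\epsilon m$ such cubes with probability tending to one.

Choose one pair of samples from each of these cubes. The normalized differences of the corresponding coordinate vectors of $\mR^m$ are orthonormal. By \eqref{eq:close} and Markov's inequality, with conditional probability at least $1/2$, the compression of $YY^T/m$ to their span has average eigenvalue at most $C\epsilon$. By interlacing, $YY^T/m$ then has at least $c_\epsilon m/2$ eigenvalues in $[0,2C\epsilon]$. For small $\epsilon$ this is incompatible with the Marchenko--Pastur law, whose support starts at $(\alpha^{-1/2}-1)^2$.

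(ii) All constants in this part depend only on $k$ and $\tau$. Let $P$ be the projection onto the orthogonal complement of $x_2,\dots,x_m$ and the rows of $L$. It does not depend on $z_1$, its rank is at least $n/3$ for large $n$, and $d_1\geq|Pe(z_1)|$. For a fixed even $H$, put $g(z)=\sin(H\omega L^Tz)$.

By the transposes of \eqref{eq:diag} and \eqref{eq:off}, the diagonal entries of $\mE_z\,eg^T$ converge in $L^1$ to $\sqrt3/(\pi H)$, and its off-diagonal part $O$ satisfies $\mE\|O\|_F^2\leq3n^2/N_H$. Since $\tr O=0$,
\[
|\tr(PO)|=|\tr((I-P)O)|\leq\sqrt{m+k}\,\|O\|_F .
\]
By \eqref{eq:Na}, $m/N_H\leq CH^{-3}$. For $H$ large enough, it follows that
\[
\sqrt n\,\mE|Pe(z_1)|\geq\mE\,g(z_1)^TPe(z_1)\geq\frac n3\cdot\frac{\sqrt3}{\pi H}-CnH^{-3/2}-o(n)\geq\frac n{8H}.
\]
Because $|Pe|\leq\sqrt{3n}$, there is $c_1>0$ with $\mP(d_1\geq c_1\sqrt n)\geq c_1$.

For a small $\epsilon>0$ define
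\[
U_i=\one\{d_i\geq c_1\sqrt n\}\ \mP_z\left(|z-z_i|\leq\epsilon\Delta,\ |x(z)-x_i|\leq c_1\sqrt n/2\right)\leq C\Delta^k .
\]
When both events occur, \eqref{eq:dual} gives $x(z)^Tb_i\geq1/2$. Hence $V_0=\sum_i\mE_z(x^Tb_i)^2\geq\frac14\sum_iU_i$.

By \eqref{eq:close}, we can choose $\epsilon$ so that $\mP_L(|x(z)-x_1|>c_1\sqrt n/2)\leq c_1/4$ whenever $|z-z_1|\leq\epsilon\Delta$. Restrict $z_1$ to a fixed ball of probability at least $1-c_1/2$. Near this ball the density of $z$ is bounded below, and we obtain $\mE U_1\geq c\Delta^k$. So $\sum_iU_i$ is bounded above and has mean bounded below. Consequently $\mP(V_0\geq c)\geq c$.

Given $Z$ and $L$, the risk is the squared norm of a Gaussian vector. Its mean is at least $\sigma^2V_0$, and its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, it is at least $\sigma^2V_0/2$ with conditional probability at least $1/12$.

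(iii) The closest pair among the $z_i$ is at distance $O_P(m^{-2/k})=o_P(\Delta)$, by the usual birthday bound. By \eqref{eq:close}, the corresponding rows of $Y$ differ by $o_P(\sqrt m)$.

(iv) For each dyadic $r\in[m^{-1/2},1]$, place $\lfloor1/(r\Delta)\rfloor$ disjoint intervals of length $r\Delta$ in $[0,1]$. Let $\nu_r$ count those that contain at least two of the $z_i$. Its mean is of order $m^2r\Delta\geq\sqrt m/\log m$. Its variance is at most its mean, because multinomial counts are negatively associated. By Chebyshev's inequality, with probability tending to one, $\nu_r\geq cm^2r\Delta$ for all these $r$.

Let $r_i$ be the smallest such $r$ for which another sample lies within $r\Delta$ of $z_i$. Summing over the indices $i$ for which $r_i$ exists,
\[
S:=\sum_i\frac1{r_i}\geq\frac12\sum_r\frac{\nu_r}{r}\geq cm^2\Delta\log m .
\]
By \eqref{eq:close}, $\mE[d_i^2\mid Z]\leq Cnr_i$, so $\sum_id_i^2/r_i^2=O_P(nS)$. The Cauchy--Schwarz inequality gives $\sum_id_i^{-2}\geq S^2/\sum_i(d_i^2/r_i^2)$, and this tends to infinity since $S/n\to\infty$.

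If $YY^T$ is singular, then $\xi_{gls}=\infty$ almost surely. Otherwise put $A=(YY^T)^{-1}$. Then $\delta^2\xi_{gls}=\y^TA\y$, and $\tr A\geq\sum_id_i^{-2}$ by \eqref{eq:dual}. The claim follows from
\[
\mE_{\bv}\exp(-\y^TA\y/2)\leq\det(I+\sigma^2A)^{-1/2}\leq(1+\sigma^2\tr A)^{-1/2}. \qedhere
\]
\end{proof}

For fixed $k\geq7$ and $m^{-2/k}\ll\Delta\ll m^{-1/k}$, part (iii) and Theorem \ref{thm:gls} both apply. In this range the independent noise model gets the order of the smallest singular value wrong, yet predicts the interpolator's risk exactly.

\section{Numerical illustration}

Table \ref{tab:one} evaluates the limits at the values $\kappa=1/2$ and $\sigma^2=0.2$ used in \cite{Sto24}. The entries come from the formulas; no simulations were run.

\begin{table}[h]
\caption{Limiting excess risk of $X^+\y$ for $\kappa=1/2$ and $\sigma^2=0.2$}
\label{tab:one}
\centering\smallskip
\begin{tabular}{l||c|c|c|c}
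\hline\hline
\textbf{Over-parametrization} $1/\alpha$ & $0.7$ & $1.5$ & $3$ & $10$\\
\hline
Unrounded features & $0.2000$ & $0.2000$ & $0.2000$ & $0.2000$\\
Rounded features, any $\Delta$ satisfying (C2) & $0.4667$ & $0.6000$ & $0.3000$ & $0.2222$\\
\hline\hline
\end{tabular}
\end{table}

The gap between the two rows closes as $\alpha\to0$. This agrees with \cite[Section 5.2.2]{Sto24}, where that limit is taken first. At fixed $\alpha$, the gap can instead be closed by a very small ridge. By \eqref{eq:h}, $h'(\eta)-1\to\kappa/(1-\kappa)$ as $\eta\to\infty$. A penalty equal to a large multiple of $\Delta^2$ therefore brings the risk as close as desired to \eqref{eq:ideal}.

\section{Conclusion}

We analyzed factor regression when the only imperfection in the features is deterministic rounding. Above an explicit precision, the GLS, LS, and ridge estimators have the same limiting risks as under independent feature noise of variance $\Delta^2/12$. Rounding adds $\sigma^2\alpha/(1-\alpha)$ to the interpolator's risk at every such precision. With a fixed number $k\geq7$ of factors, $m\Delta^k\to0$ suffices, and the excess risk then vanishes as the over-parametrization grows. When $m\Delta^k$ has a positive limit, it does not vanish.

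Some cases remain open. For $k\leq6$ we have the exact threshold for the spectrum, but Theorem \ref{thm:gls} is proved only under the stronger condition (C2). Some strengthening of (C1) is necessary for $k=1$, whereas for $2\leq k\leq6$ we expect that none is needed. For growing $k$ we claim only that our condition is sufficient. We have not determined the limiting risk when $m\Delta^k$ stays bounded away from zero. Floating point rounding, in which the step depends on the size of the entry, would also need a separate analysis.

\end{document}
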